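# The effective sample size of Kronecker structured normal data: a two-way reduction using modified Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider $n$ independent centred normal $p\times q$ matrices with covariance $\Psi\otimes\Sigma$, where $\Sigma$ is of interest up to scale and $\Psi$ is unrestricted. We show that these data are worth
$$m^*=\frac{n^2p}{3}\Big\{1-\Big(1-\frac q{np}\Big)_+^3\Big\}$$
independent $p$-vectors, provided that $m^*\to\infty$ and $m^*\ge p^{1+\gamma}$ for some fixed $\gamma>0$. The part of the data that is invariant to the Cholesky factor of $\Psi$ can be converted into $(1-o(1))m^*$ independent normal vectors, and can be reproduced from $(1+o(1))m^*$ such vectors. Both conversions hold up to scale, with total variation error at most $\exp\{-(pm^*)^c\}$ for some $c=c(\gamma)>0$. No sparsity or eigenvalue condition is needed. Consequently, for any parameter set and any bounded lower semicontinuous loss on a compact action space, the minimax risk lies between those of the two vector problems, up to the same error. The result includes the range $q>np$, where the maximum likelihood estimator does not exist, and it extends to array data.

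**KEYWORDS**
Comparison of experiments; effective sample size; Kronecker structure; modified Cholesky decomposition; nuisance parameter

## 1. Introduction

When $p$ variables are recorded on $q$ occasions for each of $n$ subjects, a common model for the covariance matrix is $\Psi\otimes\Sigma$. Its appeal is that every occasion contributes to inference on $\Sigma$. If $\Psi$ were known, decorrelating the occasions would give $nq$ independent vectors with covariance $\Sigma$, and every method for vector data would apply. In practice $\Psi$ is unknown, and it may have as many parameters as there are measurements.

Dai et al. [1] applied the modified Cholesky decomposition (MCD) of Pourahmadi [2] to both factors. Each step of their regularized flip-flop algorithm decorrelates the data with the current estimate of one factor. It then treats the result as a vector sample and applies shrinkage and smoothing penalties developed for such samples [3,4]. The algorithm thus acts as if the sample size for $\Sigma$ were $nq$, whereas the convergence rates in [1] have $n$ in the denominator. This raises the question of whether the data can be replaced by a vector sample at all and, if so, by one of what size.

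Earlier work addresses particular estimators and losses. Zhou [5] and Zhan and Katzfuss [6] obtained rates that benefit from both dimensions under sparsity assumptions. Franks et al. [7] and He and Cheng [8] bounded the error of the unrestricted maximum likelihood estimator (MLE) up to constants. The latter require only that $npq$ exceed a large multiple of $\max(p,q)^2$. McCormack and Hoff [9] studied asymptotic efficiency, and the existence of the MLE was settled in [10,11]. Following James and Stein [12], Gerard and Hoff [13] used triangular groups to construct minimax improvements of the MLE.

This paper gives one answer for all losses and all structural assumptions on $\Sigma$. For unrestricted $\Psi$, the effective sample size is
$$
m^*=\begin{cases}nq-\dfrac{q^2}{p}+\dfrac{q^3}{3np^2},&q\le np,\\[2mm] n^2p/3,&q\ge np,\end{cases}\tag{1}
$$
whenever $m^*$ is large and at least $p^{1+\gamma}$. We prove this by constructing randomizations in both directions, in the sense of Le Cam [14]. In particular, the occasions after the first $np$ add nothing to the minimax value of the data.

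A normal approximation cannot give this result, because a Wishart matrix with $m$ degrees of freedom is close to normal in total variation only when $m\gg p^3$ [15]. We instead condition on an ancillary statistic, as is classical for group models [16]. The comparison then becomes a convolution equation, as in [17], on the group of Cholesky factors. The main step is to solve this equation with a *probability* measure in high dimension. It draws on the Hamilton–Jacobi expansion of Brydges and Kennedy [18], the drift of Föllmer [19] and the approximate reverse heat flow of Erdős et al. [20]. As in the bias reduction of Koltchinskii [21], the small parameter is an error in operator norm.

Section 2 introduces the model and removes $\Psi$. Section 3 describes the conversions, and Section 4 states the main results. Section 5 illustrates formula (1), and Section 6 concludes. The longer proofs are in the appendices.

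For a matrix $A$, we write $A'$, $\|A\|$ and $\|A\|_F$ for its transpose, operator norm and Frobenius norm. Total variation distance is denoted by $\mathrm{TV}$. A *frame* is a matrix with orthonormal columns. A *randomization* is a Markov kernel that does not depend on unknown parameters.

## 2. Modified Cholesky decomposition and the invariant part of the data

### 2.1. The model

We treat matrices and arrays together. Let $X_1,\dots,X_n$ be independent centred normal arrays of size $p_1\times\dots\times p_k\times q$, with covariance $\Psi\otimes\Sigma_k\otimes\dots\otimes\Sigma_1$. Here $n,q\ge1$ and $p_j\ge2$. Matrix data correspond to $k=1$.

Put $p=\max_jp_j$, $d=np_1\cdots p_k$ and $r=\min(q,d)$. Unfolding the arrays along the last index and stacking them gives
$$X\sim N_{d,q}(0,S,\Psi),\qquad S=I_n\otimes\Sigma_k\otimes\dots\otimes\Sigma_1 .\tag{2}$$
For identifiability we take $\det\Sigma_j=1$ and leave $\Psi$ unrestricted.

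If $T_j\Sigma_jT_j'=D_j$ is the MCD of $\Sigma_j$, then $\Sigma_j=g_jg_j'$ with $g_j=T_j^{-1}D_j^{1/2}$. The normalization $\psi_{11}=1$ used in [1] would only rescale $D_j$.

Let $G$ be the group of tuples $g=(g_1,\dots,g_k)$ of lower triangular matrices with positive diagonals and determinant one. We identify $g$ with $I_n\otimes g_k\otimes\dots\otimes g_1$, so that $S=gg'$.

### 2.2. Removing the column factor

The MCD of $\Psi$ expresses each column of $X$ as a linear combination of the earlier columns plus a scaled innovation. Changing its parameters multiplies $X$ on the right by an upper triangular matrix with positive diagonal.

Let $U$ be the $d\times r$ frame obtained by Gram–Schmidt orthonormalization of the first $r$ columns of $X$. Write $U_s$ for the first $s$ columns of $U$, and define
$$\ell_U(K)=\sum_{s=1}^ra_s\log\det(U_s'KU_s),\qquad a_s=1\ \ (s<r),\qquad a_r=\frac{d-r+1}2 .\tag{3}$$

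**Theorem 2.1:** *Outside a null set, $U$ is a maximal invariant for the right multiplications above. Its density with respect to the uniform law on frames is $\exp\{-\ell_U(S^{-1})\}$.*

**Proof:** The frame is invariant. Moreover, $X$ is the product of $U$, padded with $q-r$ zero columns, and an upper triangular matrix with positive diagonal. This proves the first assertion.

For the second, we may take $q=r$ and $\Psi=I$. Write $X=UR$, with Jacobian $\prod_sR_{ss}^{d-s}$. Write $U'S^{-1}U=B'B$ with $B$ upper triangular. The substitution $R\mapsto BR$ has Jacobian $\prod_sB_{ss}^{r-s+1}$. Since $\det S=1$, integrating out $R$ leaves $\prod_sB_{ss}^{-(d+r+1-2s)}$. Finally, $\det(U_s'S^{-1}U_s)=\prod_{t\le s}B_{tt}^2$. ■

The group $G$ acts on frames, with $g\circ U$ defined as the Gram–Schmidt frame of $gU$. From (3),
$$\ell_{g\circ U}(K)=\ell_U(g'Kg)-\ell_U(g'g).\tag{4}$$

### 2.3. The vector model

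For $m=(m_1,\dots,m_k)$ with $m_j\ge p_j$, let $W_j\sim W_{p_j}(m_j,\Sigma_j)$ be independent Wishart matrices. Put
$$\overline W(m)=\big(W_j/(\det W_j)^{1/p_j}\big)_{j\le k}.$$
Observing $\overline W(m)$ is equivalent to observing $k$ independent normal samples, each up to a positive scalar. The samples are recovered by multiplying the square roots of these matrices by transposed independent uniform frames.

The Cholesky factor of $\overline W(m)$ is $gw$, where $w\in G$ has density proportional to
$$\prod_j(\operatorname{tr}w_j'w_j)^{-m_jp_j/2}\tag{5}$$
with respect to left Haar measure. This follows by integrating the scalar factor out of the Wishart density.

## 3. Conversion between Kronecker structured data and vector data

Let $\mathcal O$ be the set of frames for which $g\mapsto\ell_U((gg')^{-1})$ has a critical point on $G$ with positive definite Hessian. This set is open, and it is $G$-invariant by (4).

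For symmetric $H$, the function $t\mapsto\ell_U(e^{tH})$ is convex, because the Cauchy–Binet formula writes each determinant as a nonnegative combination of exponentials. Together with (4), this shows that the critical point is the unique global minimizer. We denote it by $\hat g(U)$. It is continuous on $\mathcal O$ and satisfies $\hat g(g\circ U)=g\,\hat g(U)$. Hence $U^*=\hat g^{-1}\circ U$ is ancillary.

The next statement is the usual conditional formula for group models [16].

**Proposition 3.1:** *Given $U\in\mathcal O$ and $U^*$, the error $v=g^{-1}\hat g$ has density proportional to $\exp\{-\ell_{U^*}(v'v)\}$ with respect to left Haar measure on $G$.*

**Proof:** By equivariance, take $g=I$. By Theorem 2.1 and (4), the likelihood ratio of a parameter $b\in G$ at $v\circ U^*$ is
$$\exp\big\{\ell_{U^*}(v'v)-\ell_{U^*}\big((b^{-1}v)'b^{-1}v\big)\big\}.$$
Therefore the law of $(v,U^*)$, multiplied by $\exp\{\ell_{U^*}(v'v)\}$, is invariant under $v\mapsto bv$. This measure is finite on compact sets of $v$. It is thus the product of left Haar measure and a measure in $U^*$. ■

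The forward conversion has three steps.

**Step 1:** Compute $U$, $\hat g$ and $U^*$.

**Step 2:** Draw $z\in G$ from a law that depends only on $U^*$, chosen so that $vz$ has nearly the law (5). This law is constructed in Lemma A.3.

**Step 3:** Return the matrices $(\hat g_jz_j)(\hat g_jz_j)'$, $j=1,\dots,k$.

The reverse conversion first simulates $U^*$ from its known law. It then multiplies the Cholesky factor of $\overline W(m)$ on the right by a random element of $G$, and applies the product to $U^*$.

## 4. Main results: the effective sample size

Define
$$M=\frac{d^3-(d-r)^3}{3d},\qquad\text{so that}\qquad \frac{rd}3\le M\le rd .\tag{6}$$
For $k=1$ we have $M=pm^*$. We make one assumption on the dimensions.

(C1) $M\ge p^{2+\gamma}$ for a fixed $\gamma>0$.

**Theorem 4.1:** *For every $k\ge1$ and $\gamma>0$ there are $c>0$ and $M_0$ with the following property. Suppose that (C1) holds and $M\ge M_0$, and put*
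$$m_j^-=\big\lfloor(1-M^{-c})M/p_j\big\rfloor,\qquad m_j^+=\big\lceil(1+M^{-c})M/p_j\big\rceil .$$
*Then there are randomizations $\mathsf K^-$ and $\mathsf K^+$ such that, for all $\Sigma_1,\dots,\Sigma_k,\Psi$ in model (2),*
$$\mathrm{TV}\big(\mathsf K^-U,\ \overline W(m^-)\big)\le e^{-M^c},\qquad \mathrm{TV}\big(\mathsf K^+\overline W(m^+),\ U\big)\le e^{-M^c}.$$

The proof is given in Appendix 2.

The reverse conversion reproduces only $U$, but for minimax questions nothing else in $X$ matters. Let $\Theta$ be any set of values of $(\Sigma_1,\dots,\Sigma_k)$. Consider a compact metric action space and a loss that has values in $[0,1]$, does not involve $\Psi$, and is lower semicontinuous in the action.

Let $R$ be the minimax risk of randomized rules based on $X$, over $\Theta$ and all $\Psi$. Let $R(m)$ be the minimax risk based on independent samples of $m_j$ vectors from $N_{p_j}(0,\sigma_j^2\Sigma_j)$, over $\Theta$ and all $\sigma_j>0$.

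**Corollary 4.2:** *Under the conditions of Theorem 4.1,*
$$R(m^+)-e^{-M^c}\le R\le R(m^-)+e^{-M^c}.$$

**Proof:** We use the Hunt–Stein theorem [14,22] in the following form. Suppose that a solvable Lie group acts continuously on the sample space of a dominated model, preserves the model and changes only parameters absent from the loss. Then, for losses as above, restriction to invariant randomized rules leaves the minimax risk unchanged.

By Theorem 2.1, $R$ is therefore the minimax risk based on $U$. Sufficiency and invariance under rescaling likewise show that $R(m)$ is the minimax risk based on $\overline W(m)$. Composing rules with $\mathsf K^\pm$ gives the two inequalities. ■

**Corollary 4.3:** *Let $k=1$ and $M\to\infty$ under (C1). If $\liminf m/m^*>1$, then no randomization of $X$ approximates $\overline W(m)$ with total variation error tending to zero uniformly in $\Sigma$ and $\Psi$.*

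**Proof:** Test $\Sigma=I$ against $\Sigma=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$, where $t=(m^*)^{-1/2}$. Let $Z$ be standard normal. With $m^+$ vectors and known scale, the log likelihood ratio tends in law to $Z\mp1/2$. Corollary 4.2 therefore gives $R\ge P(Z>1/2)-o(1)$.

With $m$ vectors, the test that rejects when $\log(W_{11}/W_{22})>t$ has both errors equal to $P(Z>t\sqrt m/2)+o(1)$. A randomization as in the statement would thus contradict the lower bound on $R$. ■

Theorem 4.1 applies directly to regularized Cholesky estimation. If the penalties involve only $T_1$, as the shrinkage and smoothing penalties of [1,3,4] do, then the estimator of $T_1$ is scale invariant. Computed from $\mathsf K^-U$, it has the same law as with $m_1^-$ independent vectors, up to $e^{-M^c}$. Error bounds and support recovery results for vector data, such as those in [23], then carry over under (C1) with no condition on $\Psi$. So do scale invariant tests and confidence sets. The error is small enough to survive a Bonferroni correction over all entries of $T_1$.

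For example, let $k=1$, let $\Sigma$ have bounded condition number, and let $T_1$ have a known pattern with $s_1$ free entries. Least squares after conversion gives $\|\hat T_1-T_1\|_F^2=O_P(s_1/m^*)$. By comparison, the bound in [1] for an unknown pattern is $O_P\{s_1s_2\log(pq)/n\}$, where $s_2$ counts the nonzero entries in the Cholesky factor of $\Psi$.

Taking $q=1$ makes every factor a parameter of interest. Then $U$ is the whole data set up to scale, and $M=d-1+1/(3d)$. Theorem 4.1 compares the array normal model in both directions with $k$ *independent* vector samples. For instance, it applies to a single $p\times p\times p$ array with $p$ large, which corresponds to three independent samples of about $p^2$ vectors each.

## 5. A numerical illustration

Let $k=1$. The usual MLE of $\Sigma$, normalized to determinant one, is invariant under every nonsingular right multiplication of $X$. It therefore uses only the column space of $X$.

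The column space has density $\det(U'S^{-1}U)^{-d/2}$ [24]. Calculation (A4) below, with these weights, shows that its Fisher information is that of about $nq\{1-q/(np)\}_+$ vectors. The remaining part of (1) comes from ordering the columns, as the MCD does. Any fixed ordering gives the same amount, so a natural ordering is not required.

Table 1 lists the three counts. The first two rows are simulation designs from [1]. The third has the numbers of subjects per group and of channels in their EEG example, with its 256 time points as columns. The fourth lengthens that series. The entries are values of the asymptotic formulas, not finite-sample guarantees.

**Table 1.** Numbers of equivalent vectors, rounded.

| $n\times p\times q$ | $\Psi$ known | $m^*$ | Column space only |
|---|---|---|---|
| $50\times10\times10$ | 500 | 490 | 490 |
| $10\times30\times30$ | 300 | 271 | 270 |
| $10\times26\times256$ | 2560 | 867 | 39 |
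| $10\times26\times1024$ | 10240 | 867 | 0 |

## 6. Conclusion

Under (C1), minimax inference on the shape of a Kronecker factor, with an unrestricted column factor, reduces to inference from a vector sample of asymptotically known size. Upper and lower bounds for vector data both transfer, for any assumed structure of the Cholesky factor.

Several questions remain. Condition (C1) excludes $m^*$ of order $p$ or smaller, and hence matrix data with fixed $n$ and growing $p$. The lower bound does not apply when $\Psi$ is known to be structured. Finally, we have not optimized $c$, and we do not claim that the randomizations can be computed efficiently.

## Appendices

## Appendix 1. Some lemmas

**Constants.** Put $\eta=M^{-\gamma/(4+2\gamma)}$ and $L=M^c$. Then $p/\sqrt M\le\eta$ and $1/d\le\eta$. The letter $C$ denotes constants depending only on $k$ and $\gamma$, and $a\lesssim b$ means $a\le L^Cb$.

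Only finitely many exponents $C$ occur, and none depends on $c$. We first take $c$ so small that each resulting $L^C$ is at most $\eta^{-1/4}$. We then take $M_0$ so large that constants and fixed powers of $\log M$ are small compared with $L$. A quantity is *negligible* if its absolute value is at most $M^Ce^{-2L}$.

**Norms.** Let $\mathcal H$ be the space of tuples $h=(h_1,\dots,h_k)$ of traceless symmetric $p_j\times p_j$ matrices. Let $\mathbf h$ be the $d\times d$ matrix obtained by letting $h_j$ act on index $j$ and summing over $j$. Define
$$\langle h,\tilde h\rangle=\frac{\operatorname{tr}(\mathbf h\tilde{\mathbf h})}{2d}=\sum_j\frac{\operatorname{tr}(h_j\tilde h_j)}{2p_j},\qquad |h|^2=\langle h,h\rangle,\qquad\|h\|=\max_j\|h_j\|.$$
Gradients, Hessians and adjoints refer to $\langle\cdot,\cdot\rangle$, extended bilinearly to complex tuples. Balls are centred at zero and refer to $\|\cdot\|$, with the maximum norm on pairs. They are complex whenever holomorphy is mentioned.

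For an operator on $\mathcal H$, let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the norms induced by $|\cdot|$ and $\|\cdot\|$. Always $\|\mathcal R\|_\infty\le C\sqrt p\,\|\mathcal R\|_2$. If $\mathcal R$ is self-adjoint, then $\|\mathcal R\|_2\le\|\mathcal R\|_\infty$, since the left side is its spectral radius.

**Coordinates on $G$.** Let $\mathsf t(h)$ be the strictly lower triangular part of $h$ plus half its diagonal. Triangular truncation of $p\times p$ matrices increases the operator norm by a factor of at most $C\log(2p)$ [25]. The map $v(h)=\exp\mathsf t(h)$ is a diffeomorphism from $\mathcal H$ onto $G$, with inverse $\kappa(w)=\log w+(\log w)'$. All these operations act factor by factor. Define
$$\begin{aligned}
\chi_1(h)&=\log\{v(h)v(h)'\},&\chi_2(h,b)&=\log\{v(b)'^{-1}v(h)'v(h)v(b)^{-1}\},\\
\chi_3(x,y)&=\kappa\{v(y)v(x)^{-1}\},&\chi_4(h,x)&=\kappa\{v(h)v(x)\}.
\end{aligned}$$
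Their linear parts at zero are $h$, $h-b$, $y-x$ and $h+x$, respectively.

**Lemma A.1:**

*(i) If $\|\mathcal R\|_\infty\lesssim1$, $\|\mathcal R\|_2\lesssim\sqrt\eta$ and $\lambda\ge1/L$, then $\|(\lambda I+\mathcal R)^{-1}\|_\infty\lesssim1$.*

*(ii) Each $\chi_i$ is holomorphic on the ball of radius $1/L$, where $\|\chi_i(z)\|\le C\|z\|\log M$. On this ball its partial differentials and their adjoints satisfy $\|\cdot\|_\infty\lesssim1$.*

*(iii) Let $f$ be a holomorphic map from that ball into the complexification of $\mathcal H$, real at real points. Suppose that $\|f\|\lesssim1$, $\|f(0)\|\lesssim\eta$ and $\|Df(0)^{-1}\|_\infty\lesssim1$. Then $f$ has a real zero of norm $\lesssim\eta$. In particular, if $w\in G$ and $\|\log(ww')\|\lesssim\eta$, then $\|\kappa(w)\|\lesssim\eta$.*

**Proof of Lemma A.1:** (i) We have $\|\mathcal R/\lambda\|_2\le\eta^{1/4}$. Choose $i_0=i_0(\gamma)$ with $\eta^{i_0/4}\le1/M$. Bound the first $i_0$ terms of the Neumann series using $\|\mathcal R\|_\infty\lesssim1$. Bound the others using $\|\cdot\|_\infty\le C\sqrt p\,\|\cdot\|_2$.

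(ii) Each map is a fixed composition of triangular truncations, transposes, sums, products, exponentials near zero and logarithms near $I$. The differential of each operation is a truncation, a transpose, or a sum of maps $\delta\mapsto A\delta B$ with $\sum\|A\|\|B\|\le C$. Adjoints have the same forms. Finally, the projection onto traceless symmetric matrices has operator norm at most two.

(iii) Cauchy's estimate gives $\|Df(h)-Df(0)\|_\infty\lesssim\|h\|$ on half the ball. Thus $h\mapsto h-Df(0)^{-1}f(h)$ is a contraction of a real ball of radius $\lesssim\eta$. For the last assertion, take $f=\chi_1-\log(ww')$ and use uniqueness of the Cholesky factor. ■

Call a function $\Phi$ on $\mathcal H$ *regular at level $\lambda$* if it is real, extends holomorphically to the ball of radius $1/L$, and satisfies
$$\|\nabla\Phi\|\lesssim1\ \text{ on that ball},\qquad\nabla\Phi(0)=0,\qquad\|\nabla^2\Phi(0)-\lambda I\|_2\lesssim\sqrt\eta .$$
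Cauchy's estimate then also gives $\|\nabla^2\Phi(0)\|_\infty\lesssim1$.

**Lemma A.2:** *Let $U$ be a uniform frame. Outside an event of negligible probability, $U\in\mathcal O$, $\|\kappa(\hat g)\|\lesssim\eta$, and*
$$\Phi_{U^*}(h)=M^{-1}\ell_{U^*}\big(v(h)'v(h)\big)$$
*is regular at level one.*

**Proof of Lemma A.2:** Put $\varphi(h)=M^{-1}\ell_U(e^{\mathbf h})$ and $P_s=U_sU_s'$. Note that $\sum a_s\le d$ and $\sum sa_s=rd/2$.

The function $\varphi$ depends on $U$ only through the $P_s$, so we may take $U$ to consist of columns of a uniform element of $SO(d)$. Concentration on that group [26, Chapter 5] gives, for a nonnegative function $f$ that is $\Lambda$-Lipschitz in Frobenius norm,
$$P\big\{|f-(Ef^2)^{1/2}|>t\Lambda/\sqrt d\big\}\le Ce^{-t^2/C}.\tag{A1}$$

*The gradient.* For a unit vector $e\in\mathbb R^{p_j}$, let $E_e:\mathbb R^{d/p_j}\to\mathbb R^d$ insert $e$ at index $j$. The function $\|E_e'U\|_F$ is 1-Lipschitz, with mean square $r/p_j$. The function $(\sum_sa_s\|E_e'U_s\|_F^2)^{1/2}$ is $\sqrt d$-Lipschitz, with mean square $rd/(2p_j)$.

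The squares of both functions are quadratic forms in $e$. The $j$th component of $\nabla\varphi(0)$ is $2p_j/M$ times the traceless part of the second form. Apply (A1) with $t=L\sqrt{p_j}$ on a $1/4$-net of at most $9^{p_j}$ unit vectors. Outside a negligible event,
$$\|\nabla\varphi(0)\|\lesssim\eta,\qquad\|E_e'U\|_F^2\le2r/p_j\quad\text{for all $j$ and all unit }e.\tag{A2}$$
The second bound extends to complex unit vectors. We work on this event from now on.

Let $h$ be complex, with $\|h\|$ below a small constant, and put $K=e^{\mathbf h}$. Then $\|(U_s'KU_s)^{-1}\|\le2$. Perturb $h_j$ in a rank-one direction $ef'$, where $e$ and $f$ are unit vectors. The derivative of $\log\det(U_s'KU_s)$ is
$$\int_0^1\operatorname{tr}\big\{(U_s'KU_s)^{-1}\,U_s'e^{t\mathbf h}E_e\,E_f'e^{(1-t)\mathbf h}U_s\big\}\,dt .$$
Since $e^{t\mathbf h}$ is a Kronecker product of bounded factors, (A2) bounds this by $Cr/p_j$. The corresponding derivative of $\varphi$ is thus at most $C/p_j$. It follows that
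$$\|\nabla\varphi(h)\|\le C\quad\text{on a complex ball of constant radius.}\tag{A3}$$
In particular, $\mathcal R=\nabla^2\varphi(0)-I$ satisfies $\|\mathcal R\|_\infty\le C$.

*The Hessian.* Differentiating twice gives $M\langle h,\nabla^2\varphi(0)h\rangle=N(h)^2$, where
$$N(h)^2=\sum_sa_s\|(I-P_s)\mathbf hP_s\|_F^2 .$$
Distinct columns $u,\tilde u$ of a uniform orthogonal matrix satisfy $E(u'\mathbf h\tilde u)^2=\operatorname{tr}\mathbf h^2/\{(d-1)(d+2)\}$, because $\mathbf h$ is traceless. Also,
$$\sum_sa_ss(d-s)=\frac{d^3-(d-r)^3}6+O(rd).$$
Therefore
$$EN(h)^2=\frac{2d\,|h|^2\sum_sa_ss(d-s)}{(d-1)(d+2)}=M|h|^2\{1+O(1/d)\}.\tag{A4}$$
Moreover, $N(h)$ is $C\sqrt d\,\|h\|$-Lipschitz in $U$.

To make this uniform in $h$, we first test on projections, in the manner of [27]. Let $\Pi$ and $\tilde\Pi$ be nonzero orthogonal projections at indices $i$ and $j$, of ranks $\alpha p_i$ and $\beta p_j$, where $\alpha\ge\beta$. Regard their traceless parts $\Pi_0,\tilde\Pi_0$ as elements of $\mathcal H$.

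Pairs with these ranks have an $M^{-2}$-net of log-cardinality at most $Cp^2\alpha\log M$. Apply (A1) on this net to $N(\Pi_0\pm\tilde\Pi_0)$ with $t=Lp\sqrt\alpha$, use (A4), and polarize. The bound $\|\mathcal R\|_\infty\le C$ controls the discretization error. Outside a negligible event, simultaneously for all indices, ranks and projections,
$$|\langle\mathcal R\Pi_0,\tilde\Pi_0\rangle|\lesssim\eta\alpha .$$
Since $\|\mathcal R\Pi_0\|\le C$, the same quantity is at most $C\beta$. The geometric mean of the two bounds gives
$$|\langle\mathcal R\Pi_0,\tilde\Pi_0\rangle|\lesssim\sqrt{\eta\alpha\beta}.$$

Now take a positive semidefinite $p_j\times p_j$ matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_{p_j+1}=0$. It equals $\sum_s(\lambda_s-\lambda_{s+1})\Pi_s$ for projections $\Pi_s$ of rank $s$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_s(\lambda_s-\lambda_{s+1})\sqrt{s/p_j}\le(1+\log p)^{1/2}\Big(\sum_s\lambda_s^2/p_j\Big)^{1/2}.$$
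Applying this to the positive and negative parts of each $h_j$ yields $\|\mathcal R\|_2\lesssim\sqrt\eta$.

*Recentring.* By Lemma A.1(i) and (iii), $\varphi$ has a real critical point $\hat h$ with $\|\hat h\|\lesssim\eta$. By (A3) and Cauchy's estimate,
$$\|\nabla^2\varphi(\hat h)-\nabla^2\varphi(0)\|_\infty\lesssim\eta .$$
The difference is self-adjoint, so the same bound holds in $\|\cdot\|_2$. Hence $\nabla^2\varphi(\hat h)$ is positive definite, $U\in\mathcal O$ and $\log(\hat g\hat g')=-\hat h$. By Lemma A.1(iii), $b=\kappa(\hat g)$ has norm $\lesssim\eta$.

By (4), $\Phi_{U^*}(h)$ equals $\varphi(\chi_2(h,b))$ up to an additive constant. Its gradient vanishes at zero, and is $\lesssim1$ by (A3) and Lemma A.1(ii). Its Hessian at zero is $\mathcal D^*\nabla^2\varphi(\hat h)\mathcal D$, where $\mathcal D=D_h\chi_2(0,b)$.

Cauchy's estimate shows that $\mathcal D-I$ and its adjoint have $\|\cdot\|_\infty\lesssim\eta$. This Hessian therefore differs from $\nabla^2\varphi(0)$ by $\lesssim\eta$ in $\|\cdot\|_\infty$, and hence in $\|\cdot\|_2$. ■

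The next lemma is the main step. For laws $P$ and $\mu$ on $G$, let $P*\mu$ be the law of $wz$, where $w\sim P$ and $z\sim\mu$ are independent.

**Lemma A.3:** *For $i=1,2$, let $P_i$ be a probability law on $G$ whose density with respect to left Haar measure is proportional to $\exp\{-M\Phi_i(\kappa(\cdot))\}$. Suppose that $\Phi_i$ is regular at level $\lambda_i\in[1/2,2]$ and that $\lambda_1-\lambda_2\ge1/L$. Let $\eta\le\rho_0\lesssim\eta$ and $\pi_i=P_i(\|\kappa\|>\rho_0)$. Then there is a probability law $\mu$ on $G$ such that*
$$\mathrm{TV}(P_1*\mu,\,P_2)\le C(\pi_1+\pi_2)+M^Ce^{-2L}.$$
*The law $\mu$ depends measurably on finitely many Taylor coefficients of $\Phi_1$ and $\Phi_2$.*

**Proof of Lemma A.3:** Let $x$ denote the coordinate of the added factor and $y$ that of the product. We draw $y$ from the target law and then draw $x$, arranging that the conditional law of $y$ given $x$ is nearly that of $P_1$ translated by $v(x)$.

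*Step 1: the quadratic part.* Write $\mathcal J_i=\nabla^2\Phi_i(0)$, and put
$$\mathcal A=\mathcal J_1^{-1}(\mathcal J_1-\mathcal J_2),\qquad\mathcal C=\mathcal J_1^{-1}(\mathcal J_1-\mathcal J_2)\mathcal J_1^{-1}.$$
The operator $\mathcal C$ is positive definite, with $\|\mathcal C\|_2\le C$. By Lemma A.1(i), the operators $\mathcal A$, $\mathcal A^{-1}$, $\mathcal C$ and their adjoints have $\|\cdot\|_\infty\lesssim1$.

Set $u=\mathcal Ay$. Using $\mathcal C^{-1}\mathcal A=\mathcal J_1$ and completing the square, we obtain
$$\Phi_1(\chi_3(x,y))-\Phi_2(y)=\tfrac12\langle x-u,\mathcal C^{-1}(x-u)\rangle+Q^{(0)}(x)+\sum_{j\ge1}V^{(j)}(x,u).\tag{A5}$$
Here $Q^{(0)}$ is a polynomial in $x$ alone, and $V^{(j)}$ is real and homogeneous of degree $j+2$. By Lemma A.1(ii), the left side is holomorphic in $z=(x,u)$ on a ball of radius $L^{-C}$, with gradient $\lesssim1$. Cauchy's estimate gives, with $C$ independent of $j$,
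$$\|\nabla V^{(j)}(z)\|\le L^C(L^C\|z\|)^{j+1}.\tag{A6}$$

Fix a bound $A_0$ for $\|\mathcal A\|_\infty$ with $1\le A_0\lesssim1$, and set
$$\rho_1=A_0\rho_0+L\eta,\qquad\rho_2=L(\rho_0+\rho_1),\qquad\rho=4A_0\rho_2,\qquad J=\lceil3L\rceil .$$
Then $L^2\eta\le\rho\lesssim\eta$.

Let $B_t$ be Brownian motion in $\mathcal H$ with covariance $t\mathcal C/M$. For a unit vector $e$, the quadratic form of the $j$th component of $B_1$ at $e$ has variance at most $Cp_j/M$. A net argument and the reflection principle give
$$P\Big(\sup_{t\le1}\|B_t\|>s\eta\Big)\le Ce^{-s^2/C}.\tag{A7}$$

*Step 2: dimension-free estimates for polynomials.* For a polynomial $f(x,u)$, define
$$[f]=\rho^{-1}\sup_{\|z\|\le\rho}\|\nabla f(z)\|,$$
where the supremum is over complex $z$. Suppose that $\deg f\le J+2$. The maximum principle on the complex line through $z$ gives
$$\|\nabla f(z)\|\le\rho\,[f]\max(1,\|z\|/\rho)^{J+1}.\tag{A8}$$

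Put $H_tf(x,u)=Ef(x+B_t,u)$ for $0\le t\le1$, and $H_{-1}f(x,u)=Ef(x+\mathrm iB_1,u)$. These operators preserve real polynomials, do not increase degree and commute with $\nabla$. On polynomials, $H_{-1}$ is the inverse of $H_1$. By (A7) and (A8),
$$[H_tf]\le[f]\;E\exp\Big\{(J+1)\sup_{s\le1}\|B_s\|/\rho\Big\}\le2[f],\qquad t\in[0,1]\cup\{-1\}.\tag{A9}$$

Next apply (A8) and Cauchy's estimate on circles of radius $\rho/(J+1)$. On the ball of radius $\rho$, the derivative of $\nabla f$ in a direction of norm one is at most $3(J+1)[f]$.

By symmetry of Hessians, the gradient of $\langle\nabla_xf,\mathcal C\nabla_x\tilde f\rangle$ is the derivative of $\nabla f$ in the direction $(\mathcal C\nabla_x\tilde f,0)$, plus the same term with $f$ and $\tilde f$ exchanged. For $f,\tilde f$ of degree at most $J+2$, it follows that
$$\big[\langle\nabla_xf,\mathcal C\nabla_x\tilde f\rangle\big]\le6(J+1)\|\mathcal C\|_\infty[f][\tilde f]\lesssim[f][\tilde f].\tag{A10}$$

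*Step 3: an approximate Hamilton–Jacobi solution.* For $j=1,\dots,J$ and $0\le t\le1$, define recursively
$$\begin{aligned}
N^{(j)}_t&=\tfrac12\sum_{i=1}^{j-1}\big\langle\nabla_xF_t^{(i)},\,\mathcal C\nabla_xF_t^{(j-i)}\big\rangle,\\
Y^{(j)}_t&=H_{1-t}V^{(j)}-\int_t^1H_{s-t}N_s^{(j)}\,ds,\\
Q^{(j)}&=-H_{-1}\big\{x\mapsto Y_0^{(j)}(x,x)\big\},\\
F_t^{(j)}&=Y_t^{(j)}+H_{1-t}Q^{(j)} .
\end{aligned}$$
All four are real polynomials of degree at most $j+2$, and $Q^{(j)}$ depends only on $x$. Let $\mathcal L$ be the generator of $B$, acting on $x$. Then
$$(\partial_t+\mathcal L)F_t^{(j)}=N_t^{(j)},\qquad F_1^{(j)}=V^{(j)}+Q^{(j)},\qquad F_0^{(j)}(u,u)=0 .$$

Put $f_j=\sup_t[F_t^{(j)}]$. By (A6), (A9) and (A10), there is a number $A$ independent of $j$, with $1\le A\lesssim1$, such that
$$f_j\le(A\rho)^j+A\sum_{i=1}^{j-1}f_if_{j-i}.$$
Let $\theta=128A^2\rho$. Then $\theta\lesssim\eta$, so $\theta\le e^{-1}$. Since $\sum_{i<j}i^{-2}(j-i)^{-2}\le8j^{-2}$, induction gives
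$$f_j\le\frac{\theta^j}{16Aj^2}.$$

Consequently $F=\sum_{j\le J}F^{(j)}$ satisfies $\|\mathcal C\nabla_xF\|\lesssim\rho^2$, and hence $\|\mathcal C\nabla_xF\|\le\eta$, on the ball of radius $\rho$. It also satisfies
$$(\partial_t+\mathcal L)F=\tfrac12\langle\nabla_xF,\mathcal C\nabla_xF\rangle+\mathcal E,\tag{A11}$$
where
$$\mathcal E=-\tfrac12\sum_{i,j\le J,\ i+j>J}\big\langle\nabla_xF^{(i)},\mathcal C\nabla_xF^{(j)}\big\rangle .$$
On that ball $|\mathcal E|\le CJ^2e^{-J}$, so $M\mathcal E$ is negligible. By (A6), $M\sum_{j>J}V^{(j)}$ is negligible there as well.

*Step 4: a diffusion with the required endpoint density.* Fix a real $y$ with $\|y\|\le\rho_2$, so that $\|u\|\le\rho/4$. Run
$$d\xi_t=-\mathcal C\nabla_xF_t(\xi_t,u)\,dt+dB_t,\qquad\xi_0=u,$$
and switch the drift off if the path leaves the ball of radius $\rho$. Let $\Omega$ be the event that it does not leave before time one. By (A7) and the bound on the drift, outside a negligible event we have $\sup_t\|\xi_t-u\|\le L\eta$, and then $\Omega$ occurs.

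By Girsanov's theorem, the density of the law of $\xi$ with respect to that of $u+B$ is, on $\Omega$,
$$\exp\Big\{-M\int_0^1\langle\nabla_xF,d\xi_t\rangle-\frac M2\int_0^1\langle\nabla_xF,\mathcal C\nabla_xF\rangle\,dt\Big\}.$$
By Itô's formula, (A11) and $F_0(u,u)=0$, this equals
$$\exp\Big\{-MF_1(\xi_1,u)+M\int_0^1\mathcal E\,dt\Big\}.$$

If $\|x\|\le\rho_1$, then (A7) shows that the Brownian bridge from $u$ to $x$ leaves the ball with negligible probability. Hence, uniformly in such $x$ and $y$, the density of $\xi_1$ on $\Omega$ is
$$\text{const}\cdot\exp\Big\{-\frac M2\langle x-u,\mathcal C^{-1}(x-u)\rangle-MF_1(x,u)\Big\}$$
up to a negligible relative error. The constant is the normal normalizing constant, which does not depend on $x$ or $y$.

Now use $F_1=\sum_{j\le J}(V^{(j)}+Q^{(j)})$ and (A5). Up to a negligible relative error, the density equals
$$\omega(x)\exp\{-M\Phi_1(\chi_3(x,y))+M\Phi_2(y)\},\tag{A12}$$
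where $\omega$ is a positive function of $x$ alone.

*Step 5: reversing the conditioning.* Identify laws on $G$ with their images under $\kappa$. Draw $y\sim P_2$. If $\|y\|\le\rho_2$, run the diffusion and put $x=\xi_1$. Let $\nu$ be the joint law of $(x,y)$, restricted to the event that $\|y\|\le\rho_2$, $\Omega$ occurs and $\|x\|\le\rho_1$.

If $\|y\|\le\rho_0$, this event fails with negligible probability. Thus $\nu$ has mass at least $1-\pi_2$ minus a negligible term. Its $y$-marginal is dominated by $P_2$.

Right translation multiplies left Haar measure by a constant. Hence $P_1*\delta_{v(x)}$ has Haar density $\exp\{-M\Phi_1(\chi_3(x,y))\}$ times a function of $x$. Multiplying (A12) by the density of $P_2$ cancels $\Phi_2$. Therefore $\nu$ differs negligibly from
$$\tilde\omega(x)\,dx\;\big(P_1*\delta_{v(x)}\big)(dy)\;\mathbf 1\{\|y\|\le\rho_2\},\tag{A13}$$
where $\tilde\omega\ge0$ is supported on $\|x\|\le\rho_1$.

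By the bound on $\chi_4$, each $P_1*\delta_{v(x)}$ with $\|x\|\le\rho_1$ gives mass at least $1-\pi_1$ to $\{\|y\|\le\rho_2\}$. We may assume $\pi_1+\pi_2\le1/4$, since otherwise there is nothing to prove. Up to negligible terms, it follows that $|\int\tilde\omega-1|\le C(\pi_1+\pi_2)$, and that removing the indicator changes (A13) by at most $C\pi_1$.

Let $\mu$ be the law of $v(x)$ when $x$ has density $\tilde\omega/\int\tilde\omega$. Comparing $y$-marginals proves the bound. Apart from normalization and the modular function of $G$, the function $\tilde\omega$ is determined by $Q^{(0)},\dots,Q^{(J)}$. This proves measurability. ■

## Appendix 2. Proof of Theorem 4.1

### A2.1. The Wishart laws are regular

Let $P^\pm$ be the law (5) with $m=m^\pm$. Its Haar density is proportional to $\exp\{-M\Phi^\pm(\kappa(\cdot))\}$, where $\Phi^\pm(h)=\varphi^\pm(\chi_2(h,0))$ and
$$\varphi^\pm(h)=\sum_j\frac{m_j^\pm p_j}{2M}\log\operatorname{tr}e^{h_j},\qquad\{\nabla\varphi^\pm(h)\}_j=\frac{m_j^\pm p_j}M\Big(\frac{p_je^{h_j}}{\operatorname{tr}e^{h_j}}-I\Big).$$
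This gradient is bounded on a complex ball of constant radius and vanishes at zero. The Hessian at zero multiplies component $j$ by $m_j^\pm p_j/M=1\pm1/L+O(p/M)$. By Lemma A.1(ii), $\Phi^\pm$ is regular at level $1\pm1/L$.

A standard Wishart matrix $W\sim W_{p_j}(m,I)$ satisfies $\|W/m-I\|\le C(\sqrt{p_j}+t)/\sqrt m$ with probability at least $1-2e^{-t^2}$, provided that the bound is at most one [28, Theorem 4.6.1]. Take $t=L$ and apply Lemma A.1(iii). We may then fix $\rho_0$, with $\eta\le\rho_0\lesssim\eta$, such that $P^\pm(\|\kappa\|>\rho_0)$ is negligible. We also take $\rho_0$ at least as large as the bound on $\|\kappa(\hat g)\|$ in Lemma A.2.

### A2.2. The forward conversion

Let $P_{U^*}$ be the conditional law in Proposition 3.1. Call $U^*$ *good* if $\Phi_{U^*}$ satisfies the regularity bounds of Lemma A.2. The probability that $U\notin\mathcal O$ or that $U^*$ is not good is negligible, and it does not depend on the parameters. In either case, return an arbitrary value. By the same lemma, $P_{U^*}(\|\kappa\|>\rho_0)$ has negligible expectation.

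For good $U^*$, apply Lemma A.3 with $P_1=P_{U^*}$ and $P_2=P^-$, and draw $z$ from the resulting law $\mu^-_{U^*}$. The output has Cholesky factor $\hat gz=gvz$. The target has Cholesky factor $gw$, where $w\sim P^-$.

Left multiplication by $g$ preserves total variation. Apart from the exceptional event, the error is therefore at most
$$E\big\{\mathrm{TV}(P_{U^*}*\mu^-_{U^*},\,P^-);\ U^*\text{ good}\big\},$$
which is negligible.

### A2.3. The reverse conversion

We now observe $gw$, where $w\sim P^+$. Draw an independent uniform frame and compute its $U^*$, treating the exceptional event as before. For good $U^*$, apply Lemma A.3 with $P_1=P^+$ and $P_2=P_{U^*}$. Draw $z$ from the resulting law and return $(gwz)\circ U^*$.

By Lemma A.3, the pair $(wz,U^*)$ is at negligible total variation distance from $(v,U^*)$. Since the actual frame is $U=(gv)\circ U^*$ on $\mathcal O$, the error of this conversion is negligible as well.

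Neither conversion uses the parameters. Both errors are at most $M^Ce^{-2L}$, which is at most $e^{-L}=e^{-M^c}$ for $M\ge M_0$. This completes the proof. ■
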